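# A Sharp Error Analysis of the Linearization and Approximation Approach for Kernel Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract** A kernel support vector machine (SVM) can be trained as a linear SVM on a rank-$k$ Nyström factor of its kernel matrix. For the $L_2$-loss, Jiang and Li bounded the distance between the resulting weight vector and the one given by the best rank-$k$ factor. Their bound needs a boundedness assumption and does not vanish with the Nyström error $\xi$. In this paper, we determine the worst case of this distance, up to absolute constants, for all values of $\xi$, the cost parameter and the eigenvalues $\lambda_k,\lambda_{k+1}$. The squared distance is quadratic in $\xi$, whereas earlier estimates give at best linear order. We also find the best possible coefficient of the cost parameter in closed form. The same questions are settled for the distance between the two classifiers in the feature space. Finally, we compute exactly the worst-case distance between the Nyström classifier and the exact kernel SVM. The upper bounds need no boundedness assumption and hold with or without the bias term.

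**Keywords** Support vector machines · Kernel methods · Nyström methods · Perturbation bounds

## 1 Introduction

Kernel SVMs (Cortes and Vapnik 1995) are expensive on large datasets because the kernel matrix $K$ is dense. The linearization framework of Zhang et al. (2012) replaces $K$ by a Nyström approximation $\widetilde K=\widetilde F\widetilde F^\top$ (Williams and Seeger 2001) and passes the rows of $\widetilde F$ to a linear solver. Jiang and Li (2020) developed this framework for the $L_2$-loss, with a semismooth Newton solver. Their main theorem compares the computed weight vector $\widetilde w$ with the vector $w$ obtained from the best rank-$k$ approximation of $K$. We ask how large $\|w-\widetilde w\|$ can really be.

Below, $\xi=\|K-\widetilde K\|_2$, the eigenvalues of $K$ are $\lambda_1\ge\dots\ge\lambda_n$, and $C=C_0/n$ is the cost parameter.

**Related Works.** For the $L_1$-loss, Cortes et al. (2010) bounded the squared change of the weight vector by a multiple of $\xi^{1/2}$. The comparison with the best rank-$k$ solution goes back to Zhang et al. (2012); see also Lan et al. (2019). The $L_2$-loss bound of Jiang and Li (2020) contains fourth roots of Frobenius errors and a term that does not tend to zero.

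Better orders follow from work on neighbouring problems. For Lipschitz losses, Xu et al. (2017, Lemma 1) bounded the increase of the objective caused by restriction to a subspace. By strong convexity, this gives a squared distance $O(C_0C\xi)$ to the exact solution. Lacotte and Pilanci (2022) treated smooth losses. In our notation, their Theorem 1 applies when $4C\xi\le1$, and it concerns an estimator corrected by a gradient step with the full kernel matrix.

For the factors themselves, the Procrustes bound of Arias-Castro et al. (2020, Theorem 1) gives a spectral distance of at most $(1+\sqrt2)\xi/\sqrt{\lambda_k}$ after a rotation, provided $\xi\le\lambda_k/2$. The stability estimate of Jiang and Li loses a square root, so this route is again only linear in $\xi$. We know of no earlier bound of higher order for $\|w-\widetilde w\|^2$, and of no matching lower bound.

**Our Contributions.** Let $\theta=\min\{1,\xi/\lambda_k\}$. We prove that the worst case of $\|w-\widetilde w\|^2/C_0$ is, up to absolute constants,
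$$\theta\min\{\theta,C\xi\}+\min\{1,C\lambda_{k+1}\theta\}$$
over the whole range of the parameters. We also find the smallest function $\Omega(\lambda_k,\lambda_{k+1},\xi)$ for which $\|w-\widetilde w\|^2\le4C_0C\Omega$ always holds. In particular,
$$\|w-\widetilde w\|^2\le\frac{8C_0C\,\xi^2}{6\lambda_k-5\xi}\qquad\text{if }\xi<\lambda_k .$$
Parallel results hold in the feature space, where they control the decision value at every test point. We further treat the exact kernel SVM, and Nyström approximations built from more than $k$ landmarks.

Section 2 recalls the models and the earlier bound. Section 3 puts the two weight vectors in common coordinates. Section 4 states the main results, Section 5 gives the two extensions, and Section 6 concludes. The proofs are in the appendices.

**Notations** $\|\cdot\|$ is the Hilbert norm of a vector and the *spectral* norm of a matrix or operator. The adjoint of $B$ is $B^*$, and $\preceq$ is the semidefinite order. We write $\mathbf 1$ for the vector of ones, $e_j$ for the coordinate vectors and $(\cdot)_+$ for the entrywise positive part.

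## 2 Preliminaries

### 2.1 Kernel SVMs

Let $x_1,\dots,x_n$ have labels $y\in\{-1,1\}^n$, and put $Y=\operatorname{diag}(y)$. Let $\kappa(x,x')=\langle\psi(x),\psi(x')\rangle$ be a kernel with real feature space $\mathbb Y$. Define $\Psi:\mathbb Y\to\mathbb R^n$ by $(\Psi u)_i=\langle u,\psi(x_i)\rangle$, so that $K=\Psi\Psi^*$.

For a bounded linear map $B$ from a Hilbert space to $\mathbb R^n$, let $\mathrm{SVM}(B)$ be the problem
$$\min_{u,b}\ \tfrac12\|u\|^2+C\big\|\big(\mathbf 1-YBu-by\big)_+\big\|^2 .\tag{1}$$
In the *unbiased* model $b=0$, and in the *biased* model $b$ is free. Problems that we compare always use the same model. A minimizer exists, and its component $u$ is unique. We call $u$ the solution. The exact $L_2$-loss kernel SVM is $\mathrm{SVM}(\Psi)$, with solution $h^\kappa$.

### 2.2 Linearized $L_2$-loss kernel SVM

Fix $k<n$ with $\lambda_k>0$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, and let $U\in\mathbb R^{n\times k}$ hold corresponding orthonormal eigenvectors. The best rank-$k$ factor is $F=U\Lambda^{1/2}$.

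Take landmarks $l_1,\dots,l_k$, inside or outside the training set, whose kernel matrix $K_{ll}$ is nonsingular. Put $(K_{rl})_{ij}=\kappa(x_i,l_j)$. A *mapping matrix* is any $M\in\mathbb R^{k\times k}$ with $M^\top K_{ll}M=I$. It gives
$$\widetilde F=K_{rl}M,\qquad \widetilde K=\widetilde F\widetilde F^\top=K_{rl}K_{ll}^{-1}K_{rl}^\top .$$
Let $w$ and $\widetilde w$ solve $\mathrm{SVM}(F)$ and $\mathrm{SVM}(\widetilde F)$. We abbreviate
$$\lambda=\lambda_k,\qquad\sigma=\lambda_{k+1},\qquad\xi=\|K-\widetilde K\| .$$
Since $0\preceq\widetilde K\preceq K$ and $\widetilde K$ has rank at most $k$, we have $\sigma\le\xi\le\lambda_1$.

Jiang and Li (2020, Theorem 2) consider the unbiased model. They assume that the diagonals of both approximate kernels are at most $\rho$, and that their hypotheses are bounded by $G$ on the training set. Their bound is
$$\|w-\widetilde w\|^2\le4C_0^2G(G+1)\rho^{1/2}\Big[k\delta_f^{1/4}+\lambda_1\operatorname{tr}A_0+k\delta_2\operatorname{tr}(\widetilde\Lambda^{-1})\big(\delta_f^{1/4}+\operatorname{tr}(\Lambda^2)^{1/4}\big)\Big].\tag{2}$$
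Here $\delta_f=(\sum_{i>k}\lambda_i^2)^{1/2}+\|K-\widetilde K\|_F$ and $\delta_2=\sigma+\xi$. The diagonal matrix $\widetilde\Lambda$ holds the Nyström eigenvalues $\widetilde\lambda_i$, and $A_0$ is diagonal with entries $\max\{\widetilde\lambda_i^{-1}+\lambda_i^{-1},\,3\widetilde\lambda_i^{-1}-\lambda_i^{-1}\}$. The bracket is at least $k$, even when $\widetilde K=K$.

## 3 Comparing the two linearizations

### 3.1 Equivalent problems in the feature space

Define isometries from $\mathbb R^k$ into $\mathbb Y$ by
$$V=\Psi^*U\Lambda^{-1/2},\qquad\widetilde V=[\psi(l_1),\dots,\psi(l_k)]M .$$
Put $P=VV^*$, $\widetilde P=\widetilde V\widetilde V^*$, $\Pi=UU^\top$ and $\Sigma=\Psi^*\Psi$. Then $F=\Psi V$, $\widetilde F=\Psi\widetilde V$, and
$$\Sigma V=V\Lambda,\qquad\Psi P=\Pi\Psi,\qquad\|\Psi(I-P)\|^2=\sigma,\qquad\|\Psi(I-\widetilde P)\|^2=\xi .\tag{3}$$

The two classifiers are $h=Vw$ and $\widetilde h=\widetilde V\widetilde w$. They solve $\mathrm{SVM}(\Psi P)$ and $\mathrm{SVM}(\Psi\widetilde P)$, because a component orthogonal to the range of the projection only increases the regularizer. In the unbiased model, their decision values at any point $x$ differ by at most $\sqrt{\kappa(x,x)}\,\|h-\widetilde h\|$.

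### 3.2 Alignment of the mapping matrix

Replacing $M$ by $MR$, with $R$ orthogonal, replaces $\widetilde w$ by $R^\top\widetilde w$ and leaves $\widetilde h$ unchanged. So $\|w-\widetilde w\|$ is meaningful only after $R$ has been fixed.

This applies to (2) as well. Take the linear kernel with $x_1=l_1=\alpha>0$, $x_2=-\alpha$, $y=(1,-1)^\top$, $C=1/(4\alpha^2)$ and $M=-1/\alpha$. Then $\widetilde K=K$, $F=(\alpha,-\alpha)^\top=-\widetilde F$ and $w=-\widetilde w=1/(2\alpha)$. The left side of (2) is $\alpha^{-2}$, while the right side is a constant times $\alpha^{-3}$.

We call $M$ *aligned* if
$$T:=V^*\widetilde V=\Lambda^{-1/2}U^\top\widetilde F$$
is symmetric and positive semidefinite. If $T=R_1\Theta R_2^\top$ is a singular value decomposition, then $MR_2R_1^\top$ is aligned. This choice corresponds to the direct rotation of Davis and Kahan (1970), and Arias-Castro et al. (2020) build their rotation from the same decomposition. It depends on neither $y$ nor $C$. Since it changes no prediction, it never has to be computed. From now on $M$ is aligned.

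## 4 Sharp error analysis on the approximation of kernel matrices

Put
$$a=\max\{\lambda,\xi\},\qquad\theta=\xi/a,\qquad\Gamma_1=\min\{\theta,C\xi\},\qquad\Gamma_2=\min\{1,C\sigma\theta\}.$$
For $0\le s\le\sigma$, let $c(s)=\sqrt{(\lambda-\xi)/(\lambda-s)}$ if $\xi<\lambda$, and $c(s)=0$ otherwise. Define
$$s_*=\min\big\{\sigma,\ \lambda\big(1-(1-\theta)^{1/3}\big)\big\},\qquad c_*=c(s_*),\qquad\Omega=a(1-c_*)^2+s_*(1-c_*^2).$$
The following upper bounds are proved in Appendix A.

**Theorem 1** *For every kernel, training set, set of landmarks and $C>0$, in the biased or the unbiased model,*
$$\|w-\widetilde w\|^2\le C_0\min\big\{8(\theta\Gamma_1+\Gamma_2),\ 4C\Omega\big\},\tag{4}$$
$$\|h-\widetilde h\|^2\le C_0\min\big\{13(\Gamma_1+\Gamma_2),\ 4C\xi\big\}.\tag{5}$$
*Moreover, $\Omega=\xi+\sigma$ if $\xi\ge\lambda$, and $\Omega\le2\xi^2/(6\lambda-5\xi)$ if $\xi<\lambda$.*

These bounds contain no factor $k$, and they do not involve $G$, $\rho$, $\lambda_1$ or any Frobenius error. For fixed $C_0$, they depend only on $\lambda/n$, $\sigma/n$ and $\xi/n$.

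To state the converse, fix $k$, $C>0$, $\lambda>0$, $\xi>0$ and $0\le\sigma\le\min\{\lambda,\xi\}$. If $k=1$, assume also the necessary condition $\xi\le\lambda$. Let $\mathcal E_w$ and $\mathcal E_h$ be the suprema of $\|w-\widetilde w\|^2/C_0$ and $\|h-\widetilde h\|^2/C_0$ in the unbiased model. They are taken over all $n$, kernels, training sets, landmarks and choices of $U$ with these parameters. Let
$$\omega(t)=\frac{2t}{(1+t)^2}\quad(0\le t\le1),\qquad\omega(t)=\frac12\quad(t\ge1).$$
This function is nondecreasing, and $2t/(1+t)^2\le\omega(t)\le\min\{2t,\frac12\}$ for all $t\ge0$. Also $\omega(t)\ge\frac12\min\{1,t\}$. The next result is proved in Appendix B.

**Theorem 2** *For all such parameters, the following hold.*

*(i) The worst-case errors satisfy*
$$\tfrac1{39}(\theta\Gamma_1+\Gamma_2)\le\mathcal E_w\le8(\theta\Gamma_1+\Gamma_2),\qquad\tfrac16(\Gamma_1+\Gamma_2)\le\mathcal E_h\le13(\Gamma_1+\Gamma_2).$$

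*(ii) As $C\to0$, we have $\mathcal E_w/(4C)\to\Omega$ and $\mathcal E_h/(4C)\to\xi$. Hence the coefficients $4\Omega$ and $4\xi$ in Theorem 1 cannot be lowered at any $(\lambda,\sigma,\xi)$.*

*(iii) For fixed $C$ and $\lambda$, we have $\mathcal E_h=(1+o(1))\,\omega(2C\lambda)\,\xi/\lambda$ as $\xi\to0$, uniformly in $\sigma\le\xi$.*

*The lower bound for $\mathcal E_w$ in (i) remains true with $(\|w\|-\|\widetilde w\|)^2$ in place of $\|w-\widetilde w\|^2$. So does the limit in (ii) when $\xi\le3\lambda/4$.*

By the last statement, no other rotation improves the order in (4), even one chosen with knowledge of the labels.

**Remark** When $\xi<\lambda$, the bounds (5) and (4) are at most constant multiples of
$$C_0C\xi\Big(\frac{\sigma}{\lambda}+\frac1{C\lambda}\Big)\qquad\text{and}\qquad C_0C\xi\Big(\frac{\sigma}{\lambda}+\frac1{C\lambda}\Big)\frac{\xi}{\lambda},$$
respectively. Both can be arbitrarily small compared with the order $C_0C\xi$ mentioned in Section 1. When $\xi\ge\lambda$, both $\mathcal E_w$ and $\mathcal E_h$ have order $\min\{1,C\xi\}$. In that range the linear order cannot be improved, and our contribution is the lower bound and the exact coefficients.

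## 5 Error analysis for the exact kernel SVM and for additional landmarks

The distance to the exact kernel SVM can be determined with no loss of constants. The proof is in Appendix C.

**Theorem 3** *In the biased or the unbiased model,*
$$\|h^\kappa-\widetilde h\|^2\le C_0\,\omega(2C\xi).$$
*For every $k$, $C>0$ and $\xi>0$, equality holds for some instance of the unbiased model.*

With exactly $k$ landmarks, $\xi$ cannot fall below $\sigma$. One may instead form a Nyström approximation $\widehat K$ from more landmarks and truncate it to rank $k$. The quadratic order persists, as we show in Appendix D.

**Theorem 4** *Suppose that $\gamma=\lambda-\sigma>0$ and $\varepsilon=\|K-\widehat K\|\le\gamma/2$. Let $\widehat F\in\mathbb R^{n\times k}$ be a factor of the best rank-$k$ approximation of $\widehat K$, rotated so that $\Lambda^{-1/2}U^\top\widehat F$ is symmetric positive semidefinite. In either model, the solution $\widehat w$ of $\mathrm{SVM}(\widehat F)$ satisfies*
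$$\|w-\widehat w\|^2\le20\,C_0C\,\lambda\,\varepsilon^2/\gamma^2 .$$

## 6 Conclusions

We have determined, up to absolute constants and for all parameter values, how far the Nyström solution of the $L_2$-loss SVM can lie from the best rank-$k$ solution. The best coefficient of the cost parameter and the worst-case distance to the exact kernel SVM were found exactly. The upper bounds apply to the approach of Jiang and Li with any choice of landmarks for which $K_{ll}$ is nonsingular. The lower bounds are worst-case statements, so a particular kernel or landmark rule may do better. The exact values of $\mathcal E_w$ and $\mathcal E_h$ for general parameters remain open.

## Appendix A Proof of Theorem 1

We first study how the solution of $\mathrm{SVM}(B)$ depends on $B$. We join the weight and slack vectors, as in the familiar reading of the $L_2$-loss SVM as a hard-margin problem (see Keerthi et al. 2000). For a minimizer $(u,b)$ of (1), put
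$$A=\sqrt{2C}\,YB,\qquad g=\sqrt{2C}\,\mathbf 1,\qquad r=\big(g-Au-\sqrt{2C}\,by\big)_+,\qquad z=(u,r).$$
Thus $\|g\|^2=2C_0$. Primes refer to a second map $B'$ on the same space, and $D=A-A'$.

**Lemma 1** *We have $u=A^*r$ and $\|z\|^2=\langle g,r\rangle$. Consequently $\|z\|^2\le2C_0$ and $\|u\|^2\le C_0/2$. Moreover,*
$$\|z'\|^2\le\langle z,z'\rangle+\langle r',Du\rangle,\tag{6}$$
$$\|z-z'\|^2\le\langle r',Du\rangle-\langle r,Du'\rangle.\tag{7}$$

*Proof* Stationarity in $u$ gives $u=A^*r$. In the biased model, stationarity in $b$ gives $y^\top r=y^\top r'=0$. So in either model the bias term disappears from inner products with $r$ or $r'$. Therefore
$$\|r\|^2=\langle r,g-Au\rangle=\langle g,r\rangle-\|u\|^2 .$$
This yields $\|z\|\le\|g\|$ and $\|u\|^2\le\|g\|\|r\|-\|r\|^2\le\|g\|^2/4$.

Since $r'\ge0$ and $t_+\ge t$,
$$\langle r',r\rangle\ge\langle r',g-Au\rangle=\|z'\|^2-\langle u',u\rangle-\langle r',Du\rangle .$$
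This is (6). Adding the same inequality with the two problems exchanged gives (7). ∎

**Proposition 1** *The solutions of $\mathrm{SVM}(B)$ and $\mathrm{SVM}(B')$ satisfy*
$$\|u-u'\|^2\le\min\big\{2C_0,\ 4C_0C\|B-B'\|^2\big\}.$$

*Proof* The first bound follows from $\|u\|^2,\|u'\|^2\le C_0/2$. For the second, let $\bar z=(\bar u,\bar r)=(z+z')/2$. The right side of (7) equals
$$\langle\bar r,D(u-u')\rangle-\langle r-r',D\bar u\rangle,$$
which is at most $\|D\|\,\|\bar z\|\,\|z-z'\|$ by the Cauchy–Schwarz inequality. Hence $\|z-z'\|^2\le\|D\|^2\|\bar z\|^2\le2C\|B-B'\|^2\cdot2C_0$. ∎

We next compare the factors. By alignment, $0\preceq T\preceq I$. Put $S=(I-T^2)^{1/2}$.

**Lemma 2** *There is a matrix $J$ with $0\preceq J\preceq\sigma I$ such that*
$$S\Lambda S+TJT\preceq\xi I,\qquad(F-\widetilde F)^\top(F-\widetilde F)=(I-T)\Lambda(I-T)+SJS.\tag{8}$$
*Furthermore,*
$$S^2\preceq\theta I,\qquad\|FS\|^2\le\xi,\qquad\|F-FT\|^2\le\xi\theta,\qquad\|FT-\widetilde F\|^2\le\sigma\theta,\tag{9}$$
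*and $\|\Psi(P-\widetilde P)\|^2\le\xi$.*

*Proof* The map $(I-P)\widetilde V$ has Gram matrix $S^2$. Write its polar decomposition as $WS$, where $V^*W=0$ and $W^*W$ is the projection onto the range of $S$. Then $\widetilde V=VT+WS$. Put $J=W^*\Sigma W$. By (3), $0\preceq J\preceq\sigma I$ and $V^*\Sigma W=0$. The identity in (8) now follows from $F-\widetilde F=\Psi(V(I-T)-WS)$.

Let $Q=VS-WT$. Then $\widetilde V^*Q=TS-ST=0$ and $Q^*Q=S^2+TW^*WT\preceq I$. Hence $\|\Psi Q\|^2\le\xi$ by (3), which is the inequality in (8).

In particular, $\lambda S^2\preceq S\Lambda S\preceq\xi I$. Together with $S^2\preceq I$, this gives the first two bounds in (9). The other two follow from $F-FT=(FS)S(I+T)^{-1}$ and $\widetilde F-FT=\Psi WS$.

Finally, $(P-\widetilde P)^2=P(I-\widetilde P)P+(I-P)\widetilde P(I-P)$. By (3),
$$\Psi(P-\widetilde P)^2\Psi^*=\Pi(K-\widetilde K)\Pi+(I-\Pi)\widetilde K(I-\Pi)\preceq\xi\Pi+\sigma(I-\Pi)\preceq\xi I .\qquad∎$$

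**Lemma 3** *We have $\|F-\widetilde F\|^2\le\Omega$. If $\xi<\lambda$, then $\Omega\le2\xi^2/(6\lambda-5\xi)$.*

*Proof* If $\xi\ge\lambda$, then $\Omega=\xi+\sigma$, and (8) and (9) give the claim. If $\xi=0$, then $F=\widetilde F$ and $\Omega=0$. So assume $0<\xi<\lambda$, and rescale the kernel so that $\lambda=1$. Write
$$s=s_*,\qquad c=c_*,\qquad\eta=1-\xi,\qquad\nu=\eta^{1/3},\qquad q=1-s .$$
Then $\eta=qc^2$ and $0<c\le\nu\le q\le1$, with $\nu<1$. Define
$$\mu=\frac c{1+c},\qquad\beta=\frac{c(1-cq)}{q(1-c^2)} .$$
From $q\le1$ we get $\mu\le\beta q\le\beta$, and from $c\le q$ we get $\beta\le1$. If $s\ne\sigma$, then $q=\nu=c$ and $\beta=1$. Hence $(1-\beta)\sigma=(1-\beta)s$ in every case.

*Step 1: reduction to a scalar function and a cross term.* By (9), $T^2\succeq\eta I$, so $T$ is invertible. Put $N=S(\Lambda-I)S\succeq0$ and $\|v\|_N^2=v^\top Nv$. The inequality in (8) becomes
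$$N+TJT\preceq T^2-\eta I.\tag{10}$$
Fix a unit vector $x$, and put $v=T^{-1}Sx$ and $H=T(I+T)^{-1}$. Since $SHv=(I-T)x$, the identity in (8) gives
$$\|(F-\widetilde F)x\|^2=\|(I-T)x\|^2+\|Hv\|_N^2+v^\top TJTv .$$
By (10), the last term is at most $v^\top(T^2-\eta I)v-\|v\|_N^2$. It is also at most $\sigma\|Sx\|^2$. Averaging these two bounds with weights $\beta$ and $1-\beta$, we obtain
$$\|(F-\widetilde F)x\|^2\le x^\top\varphi(T)x+\|Hv\|_N^2-\beta\|v\|_N^2,\tag{11}$$
where
$$\varphi(t)=(1-t)^2+s(1-t^2)+\beta q(1-t^2)(1-c^2/t^2).$$

*Step 2: the scalar function.* We have $\varphi(c)=\Omega$ and
$$\varphi'(c)=-2(1-c)-2sc+2(1-cq)=0 .$$
Also, $\varphi$ is an affine function plus $(q-\beta q)t^2-\beta qc^2t^{-2}$. The identity
$$t^{-2}-c^{-2}+2c^{-3}(t-c)=\frac{(t-c)^2(2t+c)}{c^3t^2}$$
therefore gives
$$\varphi(t)=\Omega-(t-c)^2\Big[\beta q\Big(1+\frac{2t+c}{ct^2}\Big)-q\Big].$$
For $0<t\le1$, the bracket is at least $\mu(1+2/c)-1=1/(1+c)$. Thus
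$$x^\top\varphi(T)x\le\Omega-\frac{\|(T-cI)x\|^2}{1+c}.\tag{12}$$

*Step 3: the cross term.* Write $Hv=\mu v+(H-\mu I)v$. By convexity of $\|\cdot\|_N^2$ and $1/(1-\mu)=1+c$,
$$\|Hv\|_N^2\le\mu\|v\|_N^2+(1+c)\|(H-\mu I)v\|_N^2 .$$
We have $\mu\le\beta$, and $N\preceq T^2$ by (10). Moreover, $H-\mu I=(T-cI)(I+T)^{-1}/(1+c)$ commutes with $T$ and $S$. Hence
$$\|Hv\|_N^2-\beta\|v\|_N^2\le(1+c)\|(H-\mu I)Sx\|^2\le\frac{\|(T-cI)x\|^2}{1+c}.$$
With (11) and (12), this proves $\|(F-\widetilde F)x\|^2\le\Omega$.

*Step 4: the simplified bound.* By the arithmetic–geometric mean inequality,
$$\Omega=2+\eta-2c-\eta/c^2\le2+\nu^3-3\nu=\frac{\xi^2(2+\nu)}{(1+\nu+\nu^2)^2}.$$
The last claim follows from $6-5\xi=1+5\nu^3$ and
$$2(1+\nu+\nu^2)^2-(2+\nu)(1+5\nu^3)=3\nu(1-\nu^3)+6\nu^2(1-\nu)\ge0 .\qquad∎$$

For large $C$, the norm of $F-\widetilde F$ alone does not give the right order. The passage from $F$ to $FT$ acts like a change of the regularizer, and its effect can be bounded independently of $C$.

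**Proposition 2** *The solution $w'$ of $\mathrm{SVM}(FT)$ satisfies $\|w-w'\|^2\le4C_0\theta\Gamma_1$.*

*Proof* Proposition 1 and (9) give the bound $4C_0C\xi\theta$. It remains to prove the bound $4C_0\theta^2$. For $\theta>3/4$, it follows from $\|w-w'\|^2\le2C_0$.

Let $\theta\le3/4$. Then $T\succeq\frac12I$ and $0\preceq I-T\preceq\theta I$. With $B=F$ and $B'=FT$, we have $D=A(I-T)$, $A^*r=w$ and $A^*r'=T^{-1}w'$. So (7) and Lemma 1 give
$$\|w-w'\|^2\le\langle w',T^{-1}(I-T)^2w\rangle\le2\theta^2\|w\|\|w'\|\le C_0\theta^2 .\qquad∎$$

**Proof of Theorem 1** Apply Proposition 1 to the pairs $(F,\widetilde F)$ and $(\Psi P,\Psi\widetilde P)$. By Lemmas 3 and 2, this gives the bounds $4C_0C\Omega$ and $4C_0C\xi$. The statements on $\Omega$ were shown in the proof of Lemma 3.

By Proposition 1 and (9), $\|w'-\widetilde w\|^2\le4C_0\Gamma_2$. Together with Proposition 2,
$$\|w-\widetilde w\|\le2\sqrt{C_0}\big(\sqrt{\theta\Gamma_1}+\sqrt{\Gamma_2}\big),\tag{13}$$
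which completes (4).

If $C\xi\le\theta$, then $\Gamma_1=C\xi$ and (5) is already proved. Otherwise $\Gamma_1=\theta$. In all cases,
$$\|h-\widetilde h\|\le\|(V-\widetilde V)w\|+\|w-\widetilde w\|,\qquad\|(V-\widetilde V)w\|^2=2w^\top(I-T)w .\tag{14}$$
The last quantity is at most $2\theta\|w\|^2\le C_0\theta$. So (13) gives $\|h-\widetilde h\|\le\sqrt{C_0}\,(3\sqrt{\Gamma_1}+2\sqrt{\Gamma_2})$, and the Cauchy–Schwarz inequality completes (5). ∎

## Appendix B Proof of Theorem 2

The upper bounds in (i) and (ii) come from Theorem 1. All our examples use the linear kernel on $\mathbb R^{k+2}$. For $s\in[0,\sigma]$ and $c=c(s)$, the data will satisfy
$$\Sigma=\sum_ix_ix_i^\top=\operatorname{diag}(d_1,\dots,d_{k+2})=\operatorname{diag}(a,\underbrace{\lambda,\dots,\lambda}_{k-1},s,\sigma).\tag{15}$$
We take $V=[e_1,\dots,e_k]$ and $M=I$. The landmarks are the columns of
$$\widetilde V=\big[ce_1+\sqrt{1-c^2}\,e_{k+1},\ e_2,\dots,e_k\big].$$
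Then $\lambda_k=\lambda$ and $\lambda_{k+1}=\sigma$. Also $T=\operatorname{diag}(c,1,\dots,1)$, so $M$ is aligned. The compression of $\Sigma$ to the orthogonal complement of the landmarks has eigenvalues $a(1-c^2)+sc^2=\xi$ and $\sigma$. Hence the Nyström error equals $\xi$.

**Lemma 4** *Let $j\in\{1,k+1\}$, $0<m\le d_j$ and $f(\tau)=\tau/(1+\tau^2)$. For each $n>k+2$ there are training data satisfying (15) such that, as $n\to\infty$ with $C$ fixed,*
$$\frac{w}{\sqrt{2C_0}}\to f\big(\sqrt{2Cm}\,V_{j1}\big)e_1,\qquad\frac{\widetilde w}{\sqrt{2C_0}}\to f\big(\sqrt{2Cm}\,\widetilde V_{j1}\big)e_1 .$$

*Proof* Put $n'=n-k-2$ and choose any labels. Let the vectors $y_ix_i$ consist of $n'$ copies of $\sqrt{m/n'}\,e_j$, one vector $\sqrt{d_j-m}\,e_j$, and one vector $\sqrt{d_i}\,e_i$ for each index $i\ne j$ in (15). Then (15) holds.

Each row of $YF$ is nonnegative and has at most one nonzero entry. So $\mathrm{SVM}(F)$ splits into $k$ scalar problems, and $w_2,\dots,w_k$ do not depend on $n$. If $V_{j1}=0$, neither does $w_1$.

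If $V_{j1}>0$, the first scalar problem restricted to the $n'$ copies has the solution $\sqrt{2Cn'}\,f(\sqrt{2Cm}\,V_{j1})$, which tends to infinity. For large $n$, every other point with a positive first entry has zero loss at this value, so it equals $w_1$. Since $C_0=Cn$, the first limit follows. The same argument applies to $\widetilde F$. ∎

**Proof of (i)** We apply Lemma 4 three times, and use $\theta\min\{Ca,1\}=\Gamma_1$.

First take $s=0$, so that $1-c^2=\theta$. Take $j=1$ and $m=\frac18\min\{a,1/C\}$, and put $\tau=\sqrt{2Cm}\le\frac12$. Since $f'\ge\frac{12}{25}$ on $[0,\frac12]$ and $1-c\ge\theta/2$,
$$\lim_{n\to\infty}\frac{(\|w\|-\|\widetilde w\|)^2}{C_0}=2\big(f(\tau)-f(c\tau)\big)^2\ge2\Big(\frac{6\tau\theta}{25}\Big)^2=\frac{18}{625}\theta\Gamma_1\ge\frac{\theta\Gamma_1}{35}.$$

Next take $s=0$, $j=1$ and $m=\min\{a,1/(2C)\}$. Since $\|h-\widetilde h\|^2\ge\|(I-\widetilde P)h\|^2=\theta w_1^2$, we obtain
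$$\mathcal E_h\ge\theta\,\omega(2Ca)\ge\Gamma_1/2 .\tag{16}$$

Finally, if $\sigma>0$, take $j=k+1$ and $m=s=\Gamma_2/(2C\theta)\le\sigma/2$. Since $s\le\xi/2$, we have $\theta/2\le1-c^2\le\theta$. So $\tau^2=2Cs(1-c^2)$ lies in $[\Gamma_2/2,\Gamma_2]$, and
$$\lim_{n\to\infty}\frac{(\|w\|-\|\widetilde w\|)^2}{C_0}=2f(\tau)^2\ge\frac{\tau^2}2\ge\frac{\Gamma_2}4 .$$

Both $\|w-\widetilde w\|$ and $\|h-\widetilde h\|$ are at least $\big|\|w\|-\|\widetilde w\|\big|$. Therefore $\mathcal E_w\ge\max\{\theta\Gamma_1/35,\Gamma_2/4\}$ and $\mathcal E_h\ge\max\{\Gamma_1/2,\Gamma_2/4\}$. These imply (i). ∎

**Proof of (ii)** Fix $n\ge k+2$ and any labels. Let $\Psi=O\Sigma^{1/2}$, where $O\in\mathbb R^{n\times(k+2)}$ has orthonormal columns. We may choose $O$ to send any given unit vector to $y/\sqrt n$.

For fixed $B$ and $C\to0$, Lemma 1 gives $u\to0$, and hence $u/(2C)=B^*Y(\mathbf 1-YBu)_+\to B^*y$. Thus
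$$\frac{\|u-u'\|^2}{4C_0C}\to\frac{\|(B-B')^*y\|^2}{n}.\tag{17}$$

For $\mathcal E_h$, take $s=0$ and $Oe_1=y/\sqrt n$. For the pair $(\Psi P,\Psi\widetilde P)$, the limit in (17) is $a\|(P-\widetilde P)e_1\|^2=a\theta=\xi$.

For $\mathcal E_w$, take $s=s_*$ and $p=\sqrt a(1-c)e_1-\sqrt{s(1-c^2)}\,e_{k+1}$. Then $F-\widetilde F=Op\,e_1^\top$ and $\|p\|^2=\Omega$. If $Op=\sqrt{\Omega/n}\,y$, the limit in (17) is $\Omega$.

In this last example,
$$F^\top y=\sqrt{n/\Omega}\;a(1-c)\,e_1,\qquad\widetilde F^\top y=\sqrt{n/\Omega}\;(1-c)\big(c(a-s)-s\big)e_1 .$$
Suppose $\xi\le3\lambda/4$, so that $\nu=(1-\theta)^{1/3}>5/8$. Then
$$c(a-s)=\sqrt{(\lambda-\xi)(\lambda-s)}\ge\lambda\nu^2\ge\lambda(1-\nu)\ge s .$$
Both vectors are thus nonnegative multiples of $e_1$, so $(\|w\|-\|\widetilde w\|)^2/(4C_0C)$ also tends to $\Omega$. ∎

**Proof of (iii)** The lower bound is (16). For the upper bound, let $\xi<\lambda$ and $t=2C\lambda$. Apply Lemma 1 with $B=F$. By (9) and $w=A^*r$,
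$$\|Sw\|^2\le\theta\min\{\|w\|^2,\ t\|r\|^2\}.$$
If $r=0$, then $w=0$. Otherwise put $\tau=\|w\|/\|r\|$. The identity $\|z\|^2=\langle g,r\rangle$ gives $\|r\|\le\sqrt{2C_0}/(1+\tau^2)$, and so
$$\|Sw\|^2\le2C_0\theta\,\frac{\min\{\tau^2,t\}}{(1+\tau^2)^2}\le C_0\theta\,\omega(t).$$
Now $2(I-T)\preceq2S^2/(1+\sqrt{1-\theta})$, and $\mathcal E_w\le8C\xi^2/\lambda$ by Theorem 1. Hence (14) gives
$$\sqrt{\mathcal E_h}\le\Big(\frac{2\theta\,\omega(t)}{1+\sqrt{1-\theta}}\Big)^{1/2}+\xi\sqrt{8C/\lambda}=(1+o(1))\sqrt{\theta\,\omega(t)} .\qquad∎$$

**Remark** If $\sigma>0$, the lower bounds persist when the landmarks must be training points. In an example with $s=0$, first add the point $\sqrt s\,e_{k+1}$ with a small $s>0$ and use $c(s)$, so that $\Sigma\succ0$. Then replace each $x_i$ by $(\Sigma-\epsilon^2\widetilde P)^{1/2}\Sigma^{-1/2}x_i$, and add the columns of $\epsilon\widetilde V$ as training points and landmarks. This preserves $\Sigma$, $V$ and $\widetilde V$. By Proposition 1, the solutions converge to the original ones as $\epsilon$, and then any added $s$, tend to zero. The value of $C_0$ grows by a factor of at most $1+(k+1)/n$, and $n$ may be arbitrarily large.

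## Appendix C Proof of Theorem 3

Apply Lemma 1 with $B=\Psi$ and $B'=\Psi\widetilde P$, so that $u=h^\kappa$ and $u'=\widetilde h$. Then $D=A(I-\widetilde P)$, $Du'=0$ and $t:=\|D\|^2=2C\xi$.

Inequality (6), with the two problems exchanged, gives $\|z\|^2\le\langle z,z'\rangle$. Hence
$$\|z-z'\|^2\le\|z'\|^2-\|z\|^2=\langle g,r'-r\rangle=:q\|g\|^2 .$$
In particular, $q\ge0$ and $\|r-r'\|\ge q\|g\|$. It follows that
$$\|u-u'\|^2=\|z-z'\|^2-\|r-r'\|^2\le2C_0\,q(1-q).$$

Since $D^*r'$ is orthogonal to $u'$, inequality (6) also gives
$$\|z'\|^2\le\big\langle z,(u'+D^*r',\,r')\big\rangle\le\sqrt{1+t}\,\|z\|\|z'\| .$$
So $\|z\|^2\ge\|z'\|^2/(1+t)$. With $\|z'\|\le\|g\|$, this yields $q\le t/(1+t)$. The maximum of $2q(1-q)$ on $[0,t/(1+t)]$ is $\omega(t)$, which proves the bound.

For equality, let $s=\min\{\xi,1/(2C)\}$, and let $\Sigma=\operatorname{diag}(\xi,\dots,\xi,s,\xi)$ have size $k+2$. Use the linear kernel and the landmarks $e_1,\dots,e_k$. Take $\Psi=O\Sigma^{1/2}$, where $O^\top O=I$ and $Oe_{k+1}=y/\sqrt n$. The Nyström error is $\xi$. The stationarity conditions are satisfied by
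$$\widetilde h=0,\qquad h^\kappa=\frac{2C\sqrt{ns}}{1+2Cs}\,e_{k+1},$$
and $\|h^\kappa\|^2=C_0\,\omega(2C\xi)$. ∎

## Appendix D Proof of Theorem 4

We combine Proposition 1 with residual estimates of the type used by Davis and Kahan (1970). Put $E=K-\widehat K$, so that $0\preceq E\preceq\varepsilon I$. Let $\widehat U$ and $\widehat\Lambda$ hold the $k$ leading eigenpairs of $\widehat K$, and put $\widehat\Pi=\widehat U\widehat U^\top$. Weyl's inequalities give $\lambda-\varepsilon\le\widehat\lambda_k\le\lambda$ and $\widehat\lambda_{k+1}\le\sigma$.

Let $X=(I-\Pi)\widehat U\widehat\Lambda^{1/2}$ and $Z=(I-\widehat\Pi)U$. The eigenvalue equations give
$$X=KX\widehat\Lambda^{-1}-(I-\Pi)E\widehat U\widehat\Lambda^{-1/2},\qquad Z\Lambda=\widehat KZ+(I-\widehat\Pi)EU .$$
Since $\|KX\|\le\sigma\|X\|$ and $\|\widehat KZ\|\le\sigma\|Z\|$, we obtain
$$\|(I-\Pi)\widehat F\|=\|X\|\le\frac{\varepsilon\,\widehat\lambda_k^{1/2}}{\widehat\lambda_k-\sigma}\le\frac{2\varepsilon\sqrt\lambda}\gamma,\qquad\|Z\|\le\frac\varepsilon\gamma .$$

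Put $\widehat T=\Lambda^{-1/2}U^\top\widehat F\succeq0$. Then
$$\Lambda^{1/2}(I-\widehat T^2)\Lambda^{1/2}=U^\top(K-\widehat F\widehat F^\top)U=U^\top EU+Z^\top\widehat KZ .$$
This matrix has norm at most $\varepsilon+\sigma\varepsilon^2/\gamma^2\le\varepsilon\lambda/\gamma$. Therefore
$$\|\Pi(F-\widehat F)\|=\|\Lambda^{1/2}(I-\widehat T^2)(I+\widehat T)^{-1}\|\le\varepsilon\sqrt\lambda/\gamma .$$
Adding the squared bounds for the two orthogonal components gives $\|F-\widehat F\|^2\le5\lambda\varepsilon^2/\gamma^2$. Proposition 1 completes the proof. ∎
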